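\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Remark:}]}{\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{d_{\mathrm{KL}}^2}
\newcommand{\Var}{\mathrm{Var}}

\title{How restrictive is homotheticity?\\ Approximating log-concave densities in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density is homothetic if its super-level sets are dilates of one set about a common centre. Xu and Samworth imposed this symmetry on log-concave densities to make estimation feasible in high dimensions. We ask how much is lost when the assumption is false. We prove that every log-concave density on $\R^p$ lies within Kullback--Leibler divergence $\frac12\log(2\pi p/e)+\frac{5}{4p}$ of the homothetic log-concave class, and that for large $p$ this bound is sharp to within an additive constant smaller than one. For each individual density, the loss from centring at an interior mode equals, up to a controlled error, the mutual information between the direction and the height of a uniform point under its graph. Consequently the loss is bounded independently of $p$ for well-conditioned densities, and has an explicit finite limit for smooth product densities. For independent logistic coordinates the limit is below $0.008$. Under misspecification, choosing the super-level set by averaging radii can incur a loss of order $p$. We give a convex programme, free of tuning parameters, whose solution converges to a nearly optimal set.
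\end{abstract}

\section{Introduction}

Densities whose contours share a single shape have long been used in multivariate analysis, first with ellipsoidal contours and later with more general ones \citep{FOS,GLYZ,KTK}. \citet{XS} showed how much this structure can deliver when it is combined with a shape constraint. Let $p\geq2$, and let $\mathcal{F}_p$ be the class of upper semi-continuous, log-concave densities on $\R^p$. Its minimax rate in squared Hellinger distance is $n^{-2/(p+1)}$, up to a logarithmic factor \citep{KS,KDR}. Write $\mathcal{K}$ for the convex bodies with $0$ in their interior. For $K\in\mathcal{K}$ and $\mu\in\R^p$, let $\mathcal{F}_p^{K,\mu}$ consist of the \emph{homothetic} log-concave densities
\[
g(x)=e^{\phi(\|x-\mu\|_K)},
\]
where $\|\cdot\|_K$ is the Minkowski functional of $K$ and the \emph{generator} $\phi$ is concave, decreasing and upper semi-continuous. Xu and Samworth proved that the maximum likelihood estimator over $\mathcal{F}_p^{K,\mu}$ has risk $O(n^{-4/5})$ in every dimension. They also proposed estimators of $K$, and showed that when the model is wrong, the maximum likelihood estimator converges to the Kullback--Leibler projection of the truth.

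This raises a question that does not seem to have been considered: how far from the truth is that projection? For $f\in\mathcal{F}_p$, put $\KL(f,g):=\int f\log(f/g)$ and
\[
\Delta(f;\mu,K):=\inf_{g\in\mathcal{F}_p^{K,\mu}}\KL(f,g),\quad
\Delta(f;\mu):=\inf_{K\in\mathcal{K}}\Delta(f;\mu,K),\quad
\Delta(f):=\inf_{\mu\in\R^p}\Delta(f;\mu).
\]
Thus $\Delta(f)$ is the excess logarithmic loss per observation that homotheticity forces on us. One might expect it to be of order $p$. A log-concave density is described by a whole family of convex bodies, a homothetic one by a single body, and divergences between product densities add over coordinates. We find instead that
\begin{equation}
\label{Eq:Headline}
\sup_{f\in\mathcal{F}_p}\Delta(f)=\frac12\log p+O(1),
\end{equation}
and that $\Delta(f)$ stays bounded as $p\to\infty$ for many familiar densities.

Section~\ref{Sec:Basic} contains our main result, Theorem~\ref{Thm:Main}, which evaluates the loss for each individual $f$. If $\mu$ is an interior mode, then $\Delta(f;\mu)$ is close to the mutual information between the direction, seen from $\mu$, and the height of a uniform point under the graph of $f$. The error is always bounded by a universal constant, and it vanishes as the variance of $\log f(X)$ grows, where $X\sim f$. The theorem also identifies a nearly optimal $K$, namely the convex body that \citet{Ball} associated with $f$.

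In Section~\ref{Sec:Bounds} we give explicit bounds. Theorem~\ref{Thm:Worst} locates the $O(1)$ term in~\eqref{Eq:Headline} within an interval of length less than one, and finds its limit when the centre is placed at the mean. For well-conditioned densities we obtain a dimension-free bound (Corollary~\ref{Cor:Kappa}). For smooth product densities we compute the limit of $\Delta(f)$ in terms of a univariate correlation coefficient (Theorem~\ref{Thm:Product}).

Section~\ref{Sec:Estimation} concerns the estimation of $K$. Outside the model, different ways of fitting $K$ have different targets, and the population counterpart of Algorithm~1 of \citet{XS} can lose order $p$ even when $\Delta(f)$ is bounded. We show that maximising the likelihood of the observed directions is a convex problem whose solution converges to Ball's body. Proofs and auxiliary results follow in sections whose numbers carry the prefix `S'.

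The closest earlier work is that of \citet{LOSC}, who found the star body minimising the divergence for the fixed generator $\phi(r)=-r$ and studied when it is convex; related bodies appear in the moment--entropy inequalities of \citet{LYZ}. Our interest is in how large the minimum can be, with the generator and centre also free. For Gaussian approximation, the worst-case divergence has order $p$. \citet{BM} showed that this is equivalent to the slicing conjecture, now a theorem of \citet{KL}. Ball's bodies are a standard tool for passing from measures to sets. \citet{KM} compared them with super-level sets up to a constant dilation, which is a factor $e^{O(p)}$ in volume. \citet{MS} studied the radial transport onto them, and \citet{Pandis} used them to compare entropies of sums of product vectors with error $o(p)$. Our other main input is the concentration of $\log f(X)$, due to \citet{BMinfo} and made sharp by \citet{Nguyen}, \citet{Wang} and \citet{FMW}. This concentration takes place on the scale $p^{1/2}$, and we show that with the right body one pays only the logarithm of that scale.

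\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm, $B_p(0,1)$ for its unit ball and $\lambda_p$ for Lebesgue measure. Differential entropy is denoted by $H(\cdot)$ and conditional differential entropy by $H(\cdot\,|\,\cdot)$. The mean of $f$ is $\mu_f$, and $\Gamma_k$ denotes a $\mathrm{Gamma}(k,1)$ random variable. The letter $C$ stands for universal constants, and $a\lesssim b$ means $a\leq Cb$. A subscript, as in $C_\beta$ or $\lesssim_\beta$, indicates dependence on that parameter. Finally, $\|Z\|_{\exp}:=\inf\{c>0:\E e^{|Z|/c}\leq2\}$.

\section{Levels, directions and homothetic projections}
\label{Sec:Basic}

\subsection{Levels and directions}

Let $f=e^{-V}\in\mathcal{F}_p$, let $X\sim f$, and let $\xi$ be an independent standard exponential random variable. We call
\[
W:=V(X)+\xi
\]
the \emph{level}, because $(X,e^{-W})$ is uniformly distributed under the graph of $f$. It has density $w(y)=e^{-y}\lambda_p(\{V\leq y\})$, which is log-concave by the Brunn--Minkowski inequality. By \citet[Theorems~2.3 and~4.1]{FMW},
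\begin{equation}
\label{Eq:FMW}
\Var\,V(X)\leq p\quad\text{and}\quad\log\E e^{u\{V(X)-H(X)\}}\leq-p\{u+\log(1-u)\}\ \text{ for }u<1.
\end{equation}
Hence the standard deviation $s\equiv s_f$ of $W$ satisfies $1\leq s^2\leq p+1$. Our error terms will be multiples of
\[
\epsilon_f:=\Bigl(\frac{\log(es)}{s}\Bigr)^{1/2}\leq1.
\]

For $\mu\in\R^p$, the \emph{direction} is $\Theta_\mu:=(X-\mu)/\|X-\mu\|$. Define
\[
R(f,\mu):=H\bigl(p\log\|X-\mu\|\bigm|\Theta_\mu\bigr),\qquad I(f,\mu):=H(W)-R(f,\mu).
\]
For a density that is homothetic about $\mu$, the level and the direction are independent. The next result shows that $I(f,\mu)$ measures the failure of this property.

\begin{proposition}
\label{Prop:MI}
If $\mu$ is a mode of $f\in\mathcal{F}_p$, then $R(f,\mu)=H(W\,|\,\Theta_\mu)$. Thus $I(f,\mu)$ is the mutual information between $W$ and $\Theta_\mu$.
\end{proposition}

\subsection{The distance to the homothetic class}

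For $\theta$ in the unit sphere $\mathbb{S}^{p-1}$, let
\[
\rho(\theta):=\biggl(p\int_0^\infty r^{p-1}f(\mu+r\theta)\,dr\biggr)^{1/p},\qquad
B\equiv B_{f,\mu}:=\{r\theta:\theta\in\mathbb{S}^{p-1},\ 0\leq r\leq\rho(\theta)\}.
\]
The set $B$ is bounded and has volume one. By the theorem of \citet{Ball}, it is convex whenever $f(\mu)>0$; see \citet[Section~2.5]{BGVV} for the version without symmetry. It belongs to $\mathcal{K}$ if $\mu$ is an interior point of the support of $f$. Let $\nu$ be the distribution of $\Theta_\mu$, let $\nu_K$ be the distribution of the direction of a uniform point of $K$, and set
\[
\alpha(K):=\KL(\nu,\nu_K).
\]
Integration in polar coordinates shows that $\nu_B=\nu$, so $\alpha(B)=0$.

We say that $\mu$ is \emph{$\beta$-central} if it is an interior point of the support of $f$ and $f(\mu)\geq e^{-\beta p}\|f\|_\infty$. An interior mode is $0$-central, and the mean is $1$-central \citep{Fradelizi}.

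\begin{theorem}
\label{Thm:Main}
Let $f\in\mathcal{F}_p$.
\begin{enumerate}
\item[(i)] For every $\mu\in\R^p$ and $K\in\mathcal{K}$,
\[
\Delta(f;\mu,K)\geq\min\bigl\{I(f,\mu)+\alpha(K)-C\epsilon_f,\ 3\log(es)\bigr\}.
\]
\item[(ii)] If $\mu$ is $\beta$-central, then $\Delta(f;\mu,B_{f,\mu})\leq I(f,\mu)+C_\beta\epsilon_f$.
\item[(iii)] If $\mu$ is $1$-central, then $|\Delta(f;\mu)-I(f,\mu)|\leq C\epsilon_f$.
\end{enumerate}
\end{theorem}

Part~(i) holds for all centres, even those outside the support of $f$, so it yields lower bounds on $\Delta(f)$. The term $\alpha(K)$ shows that a body can only be nearly optimal if it nearly reproduces the distribution of the direction.

Little would be gained by allowing non-convex contours or non-concave generators. Recall that a star body is a star-shaped set with a positive, continuous radial function.

\begin{proposition}
\label{Prop:Star}
Let $f\in\mathcal{F}_p$, and let $g=e^{\phi(\|\cdot-\mu\|_K)}$ be a density, where $\mu\in\R^p$, $K$ is a star body and $\phi$ is any decreasing function. Then
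\[
\KL(f,g)\geq\min\bigl\{I(f,\mu)-2\log\log(es)-C,\ 3\log(es)\bigr\}.
\]
\end{proposition}

\section{Approximation bounds}
\label{Sec:Bounds}

\subsection{Worst-case bounds}

\begin{theorem}
\label{Thm:Worst}
Let $L_p:=\frac12\log(2\pi p/e)$.
\begin{enumerate}
\item[(i)] For every $p\geq2$ and $f\in\mathcal{F}_p$, we have $\Delta(f)\leq L_p+\frac{5}{4p}$. This holds even if the infimum is restricted to densities proportional to $e^{-\|\cdot-\mu\|_K}$.
\item[(ii)] Let $f$ have independent coordinates, of which $\lfloor2p/3\rfloor$ are uniform on $[-1,1]$ and the rest are Laplace. Then $\Delta(f)\geq L_p-\frac12\log\frac{27}{4}-o(1)$ as $p\to\infty$.
\item[(iii)] We have $\sup_{f\in\mathcal{F}_p}\Delta(f;\mu_f)=L_p+o(1)$ as $p\to\infty$, and the product of exponential densities is asymptotically extremal.
\end{enumerate}
\end{theorem}

For example, the largest dimension in the simulations of \citet{XS} is $p=100{,}000$, and there every log-concave density has $\Delta(f)<6.2$.

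\begin{remark}
The gap between (i) and (ii) is asymptotically $\frac12\log(27/4)<0.96$. We have not determined the exact additive constant when the centre is free. By Proposition~\ref{Prop:Star} and the proof of~(ii), the leading term $\frac12\log p$ is unchanged if arbitrary star bodies and decreasing generators are allowed. It is therefore the cost of homotheticity itself.
\end{remark}

\subsection{Adaptive bounds}

The extremal densities in Theorem~\ref{Thm:Worst} jump at the boundary of their support, and smoother densities behave better. For positive $f\in\mathcal{F}_p$, the Fisher information for dilations about $\mu$ is
\[
J(f,\mu):=\E\bigl[\{(X-\mu)^\top\nabla V(X)-p\}^2\bigr].
\]

\begin{theorem}
\label{Thm:Adaptive}
If $f\in\mathcal{F}_p$ is positive and $\mu$ is $\beta$-central, then
\[
\Delta(f;\mu,B_{f,\mu})\leq\frac12\log\frac{s^2J(f,\mu)}{p^2}+C_\beta\epsilon_f.
\]
\end{theorem}

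Since $s^2\leq p+1$, the loss is bounded whenever $J(f,\mu)=O(p)$. To interpret the bound, suppose that $V$ is twice continuously differentiable, with second derivatives of at most polynomial growth, and put $S:=(X-\mu)^\top\nabla V(X)$. Integration by parts gives $\E\{(S-p)\chi(X)\}=\E\{(X-\mu)^\top\nabla\chi(X)\}$ for $\chi(X)=1$, $V(X)$ and $S$. Therefore
\begin{equation}
\label{Eq:IBP}
\E S=p,\quad\mathrm{Cov}\bigl(V(X),S\bigr)=p,\quad J(f,\mu)=p+\E\bigl\{(X-\mu)^\top\nabla^2V(X)(X-\mu)\bigr\}.
\end{equation}
For large $s$, the main term in Theorem~\ref{Thm:Adaptive} is thus close to $-\log\mathrm{Corr}\bigl(V(X),S\bigr)$. By Euler's identity, this correlation equals one if $V-V(\mu)$ is homogeneous about $\mu$.

\begin{corollary}
\label{Cor:Kappa}
Let $f=e^{-V}\in\mathcal{F}_p$, where $V$ is twice continuously differentiable and $\Sigma\preceq\nabla^2V\preceq\kappa\Sigma$ for some positive definite matrix $\Sigma$ and some $\kappa\geq1$. Then
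\[
\Delta(f)\leq\log\bigl(\kappa^{1/2}+\kappa^{-1/2}-1\bigr)+C(\kappa/p)^{1/5}.
\]
\end{corollary}

For product densities, Theorem~\ref{Thm:Adaptive} is asymptotically exact, even against all possible centres.

\begin{theorem}
\label{Thm:Product}
Let $X_1$ have density $f_1=e^{-v}$, where $v:\R\to\R$ is convex and twice continuously differentiable and $v''$ has at most polynomial growth. Then
\[
\lim_{p\to\infty}\Delta(f_1^{\otimes p})=-\log\,\max_{m\in\R}\,\mathrm{Corr}\bigl(v(X_1),(X_1-m)v'(X_1)\bigr).
\]
\end{theorem}

\begin{remark}
For the standard logistic density, the maximum is at $m=0$, and the two variances are $4-\pi^2/3$ and $(3+\pi^2)/9$. Hence
\[
\Delta(f_1^{\otimes p})\to\frac12\log\frac{(12-\pi^2)(3+\pi^2)}{27}\approx0.0077.
\]
By Pinsker's inequality, for large $p$ there is a homothetic log-concave density that gives the probability of every event correctly to within $0.07$. In comparison, the divergence from the nearest Gaussian density is about $0.014\,p$.
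\end{remark}

\section{Estimating $K$ under misspecification}
\label{Sec:Estimation}

In this section the centre is fixed at $\mu=0$. Algorithm~1 of \citet{XS} averages the Euclidean norms of the observations within narrow cones, and returns the convex hull of the resulting points. Its population counterpart is
\[
K^{\mathrm{av}}:=\mathrm{conv}\bigl\{\E(\|X\|\,|\,\Theta_0=\theta)\,\theta:\theta\in\mathbb{S}^{p-1}\bigr\}.
\]
If $f$ is homothetic about $0$, which is the setting for which the algorithm was designed, then $K^{\mathrm{av}}$ is a dilate of $B_{f,0}$. Otherwise the two bodies can perform very differently.

\begin{proposition}
\label{Prop:Average}
Let $f(x)\propto\exp\{-\sum_{j=1}^p(x_j^2+x_j^4)\}$. Then $\Delta(f;0,B_{f,0})\lesssim1$, whereas $\Delta(f;0,K^{\mathrm{av}})\gtrsim p$ for all sufficiently large $p$.
\end{proposition}

Theorem~\ref{Thm:Main} suggests minimising an empirical version of $\alpha(K)$ instead. Given independent $X_1,\ldots,X_n\sim f$, put $\theta_i:=X_i/\|X_i\|$ and
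\[
\mathcal{A}_n(K):=\frac pn\sum_{i=1}^n\log\|\theta_i\|_K+\log\lambda_p(K).
\]
This criterion is invariant under dilations of $K$. Minimising it over centred ellipsoids gives the shape estimator of \citet{Tyler}. We let $\hat K_n$ be any minimiser over the whole of $\mathcal{K}$, scaled to have volume one, and let $\hat f_n$ be the maximum likelihood estimator over $\mathcal{F}_p^{\hat K_n,0}$. The second step is a convex problem \citep[Section~5]{XS}. So is the first, by a discrete form of the dual logarithmic Brunn--Minkowski inequality of \citet{Saroglou}.

\begin{proposition}
\label{Prop:Convex}
Suppose that $0$ is an interior point of $\mathrm{conv}\{\theta_1,\ldots,\theta_n\}$. For $y\in\R^n$, let $K(y):=\mathrm{conv}\{e^{-y_1}\theta_1,\ldots,e^{-y_n}\theta_n\}$. Then
\[
\Psi(y):=\frac pn\sum_{i=1}^ny_i+\log\lambda_p\bigl(K(y)\bigr)
\]
is convex, and if $y$ minimises $\Psi$, then $K(y)$ minimises $\mathcal{A}_n$ over $\mathcal{K}$.
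\end{proposition}

\begin{theorem}
\label{Thm:Consistency}
Let $f\in\mathcal{F}_p$ have $0$ in the interior of its support. Write $B=B_{f,0}$, and let $f^*$ be the projection of $f$ onto $\mathcal{F}_p^{B,0}$. Almost surely, $\hat K_n$ exists for all large $n$, $\hat K_n\to B$ in Hausdorff distance, and $\int|\hat f_n-f^*|\to0$. If $0$ is $1$-central, then
\[
\KL(f,f^*)\leq\Delta(f;0)+C\epsilon_f.
\]
\end{theorem}

Thus, in the large-sample limit, two convex programmes come within $C\epsilon_f$ of the joint optimum over bodies and generators. We claim no rate of convergence. The class with $K$ unrestricted contains all uniform densities on convex bodies, so estimating $K$ remains subject to the curse of dimensionality.

\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\def\thesection{S\arabic{section}}
\def\theequation{S\arabic{equation}}
\def\thetheorem{S\arabic{theorem}}

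\section{Proofs from Section~\ref{Sec:Basic}}
\label{Sec:ProofsBasic}

We first introduce coordinates that are used in all of the proofs. Translate so that $\mu=0$, and write $\Theta=\Theta_0$, $R=R(f,0)$ and $I=I(f,0)$. The measure $\nu$ has density $\rho^p/p$ with respect to surface measure. On the cone where $\rho>0$, write $x=e^{t/p}\rho(\theta)\theta$, so that $dx=e^t\,dt\,\nu(d\theta)$. Given $\Theta=\theta$, the variable $T:=p\log\{\|X\|/\rho(\Theta)\}$ therefore has density
\[
h_\theta(t):=e^tf\bigl(e^{t/p}\rho(\theta)\theta\bigr).
\]
Define
\begin{equation}
\label{Eq:D}
D:=-\log h_\Theta(T)=V(X)-T=\log\biggl(p\int_0^\infty z^{p-1}\frac{f(zX)}{f(X)}\,dz\biggr).
\end{equation}
Since $f$ is bounded with exponential tails and $\rho$ is bounded, $T$ and $D$ are integrable. Moreover, $T-p\log\|X\|$ is a function of $\Theta$, so $R=\E D$.

Now let $g=e^{\phi(\|\cdot\|_K)}$ be a density, with $K$ a star body and $\phi$ decreasing, and rescale so that $\lambda_p(K)=1$. Then
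\[
b(t):=\exp\{t+\phi(e^{t/p})\}
\]
is a density on $\R$. It satisfies $b(t-u)\geq e^{-u}b(t)$ for $u\geq0$, and integrating over $u$ gives $b\leq1$. If $\phi$ is concave, then $b$ is log-concave. The variable $A:=T-p\log\|X\|_K$ is the logarithm of the ratio of the densities of $\nu_K$ and $\nu$ at $\Theta$. Hence $\E A=-\alpha(K)$ and $\E e^A\leq1$. As $\log g(X)=\log b(T-A)-(T-A)$, we obtain
\begin{equation}
\label{Eq:Decomp}
\KL(f,g)=\alpha(K)-R-\E\log b(T-A).
\end{equation}
Since $b\leq1$, it follows that
\begin{equation}
\label{Eq:Crude}
\KL(f,g)\geq\alpha(K)-R=\log\lambda_p(K)+p\,\E\log\|X\|_K-H(X),
\end{equation}
and the right-hand side does not depend on the scaling of $K$.

In the other direction, let $K\in\mathcal{K}$, $k\in(0,p]$ and $c>0$. The function $\exp(-c\|\cdot\|_K^{p/k})$ is log-concave, with integral $\lambda_p(K)\Gamma(k+1)c^{-k}$. Normalising it and optimising over $c$ gives
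\begin{equation}
\label{Eq:Power}
\Delta(f;0,K)\leq\log\frac{e^k\Gamma(k+1)}{k^k}+\log\lambda_p(K)+k\log\E\|X\|_K^{p/k}-H(X).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{Prop:MI}]
Given $\Theta=\theta$, the variable $e^T$ has density $F(u):=f(u^{1/p}\rho(\theta)\theta)$ on $(0,\infty)$. This is upper semi-continuous, and it is decreasing because $0$ is a mode. The conditional density of $W$ is $w_\theta(y)=e^{-y}\lambda_1(\{F\geq e^{-y}\})$. For all $t,d\in\R$,
\[
h_\theta(t)\geq e^{-d}\iff F(e^t)\geq e^{-t-d}\iff\lambda_1(\{F\geq e^{-t-d}\})\geq e^t\iff w_\theta(t+d)\geq e^{-d}.
\]
Each super-level set of $w_\theta$ is therefore a translate of the corresponding super-level set of $h_\theta$. In particular, the two densities have the same maximum and the same entropy. Averaging over $\theta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
(i) It suffices to consider $g\in\mathcal{F}_p^{K,0}$ with $\KL(f,g)\leq3\log(es)$. By~\eqref{Eq:Crude}, we then have $\alpha(K)-R\leq3\log(es)$. Put $Y:=T-A$, so that $W-Y=\xi+D+A$. Now $\E A_+\leq\E e^A\leq1$, and $\E D_+\leq\log s+6$ by Lemma~\ref{Lem:D}(i). Hence
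\begin{equation}
\label{Eq:Close}
\E|W-Y|\leq1+(2\E D_+-R)+\{2\E A_++\alpha(K)\}\leq18\log(es)=18\epsilon_f^2s.
\end{equation}
If $\epsilon_f\leq1/12$, then Lemma~\ref{Lem:Stability} gives $-\E\log b(Y)\geq H(W)-C\epsilon_f$. If $\epsilon_f>1/12$, then $s\lesssim1$, so $H(W)\lesssim1$, and the same inequality holds because $b\leq1$. The claim follows from~\eqref{Eq:Decomp}.

\medskip
(ii) We first assume that $s\geq s_\beta$, where $s_\beta>1$ is chosen below. The idea is to rearrange $f$ so that its super-level sets are dilates of $B$, and then to enlarge the resulting generator slightly at both ends.

Let $G(r):=\inf\{y\geq\min V:\lambda_p(\{V\leq y\})\geq r^p\}$ for $r\geq0$. This function is increasing and lower semi-continuous, and it is convex by the Brunn--Minkowski inequality. The density $f_0:=e^{-G(\|\cdot\|_B)}$ has super-level sets of the same volumes as those of $f$. We may therefore couple $X_0\sim f_0$ with $X$ so that $f_0(X_0)=f(X)$. Let $T_0=p\log\|X_0\|_B$ and $D_0$ be the analogues of $T$ and $D$ for $f_0$. Then $T-T_0=D_0-D$, and $T_0$ has the log-concave density $e^{-\psi}$, where
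\[
\psi(t):=G(e^{t/p})-t.
\]
Let $t_0$ be a minimiser of $\psi$. Under $f_0$, both $T_0$ and the level are independent of the direction, and the level has density $w$. By the proof of Proposition~\ref{Prop:MI} and Lemma~\ref{Lem:Univariate},
\begin{equation}
\label{Eq:Equi}
\E\psi(T_0)=H(W),\qquad\frac{1}{12^{1/2}s}\leq e^{-\psi(t_0)}=\|w\|_\infty\leq\frac1s,
\end{equation}
and $\|T_0-t_0\|_{\exp}\lesssim s$. Lemma~\ref{Lem:D}(ii) gives $D_0\geq0$ and $D\geq-\log(1+\beta)$, while Lemma~\ref{Lem:D}(i) controls both upper tails. Thus
\begin{equation}
\label{Eq:Orlicz}
\|T-T_0\|_{\exp}\lesssim_\beta\log(es),\qquad\|T-t_0\|_{\exp}\lesssim_\beta s.
\end{equation}

Set $\gamma:=\{s\log(es)\}^{-1/2}\in(0,1)$. Let $t_1$ and $t_2$ minimise $\psi(t)+\gamma t$ and $\psi(t)-\gamma t$ respectively. They exist because $G$ is bounded below and grows at least linearly, and they satisfy $t_1\leq t_0\leq t_2$. With $r_i:=e^{t_i/p}$, the optimality conditions say that $p(1-\gamma)/r_1$ and $p(1+\gamma)/r_2$ are subgradients of $G$ at $r_1$ and $r_2$. Let $\tilde G$ agree with $G$ on $[r_1,r_2]$, and with the corresponding supporting lines on $[0,r_1]$ and $[r_2,\infty)$. Then $\tilde G$ is finite, convex and increasing, and $\tilde G\leq G$. The convex function $\tilde\psi(t):=\tilde G(e^{t/p})-t$ satisfies
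\[
\tilde\psi'(t)=\begin{cases}(1-\gamma)e^{(t-t_1)/p}-1\leq-\gamma&\text{for }t<t_1,\\(1+\gamma)e^{(t-t_2)/p}-1\geq\gamma&\text{for }t>t_2,\end{cases}
\]
and its subgradients on $[t_1,t_2]$ lie in $[-\gamma,\gamma]$. Writing $\tilde\psi'$ for the right derivative and using~\eqref{Eq:Equi}, we deduce that
\[
\Lambda:=\int_{\R}e^{-\tilde\psi}\leq1+\frac{2}{s\gamma},\qquad|\tilde\psi'(t)|\leq\gamma+\frac{2|t-t_0|}{p}e^{|t-t_0|/p}\quad\text{for all }t.
\]
Since $p\geq s^2/2$, by~\eqref{Eq:Orlicz} we can choose $s_\beta$ so that $\E e^{4|T-t_0|/p}\leq2$ whenever $s\geq s_\beta$. The Cauchy--Schwarz inequality then gives
\[
\bigl\{\E\tilde\psi'(T)^2\bigr\}^{1/2}\lesssim_\beta\gamma+\frac sp\lesssim\gamma.
\]
By convexity, $\tilde\psi(T)\leq\tilde\psi(T_0)+\tilde\psi'(T)(T-T_0)$, and also $\tilde\psi\leq\psi$. We apply~\eqref{Eq:Decomp} with $K=B$, so that $A=0$, and with the generator $\phi=-\tilde G-\log\Lambda$. By~\eqref{Eq:Equi} and~\eqref{Eq:Orlicz},
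\[
\Delta(f;0,B)\leq-R+\log\Lambda+\E\tilde\psi(T)\leq H(W)-R+\frac{2}{s\gamma}+C_\beta\gamma\log(es).
\]
Both $1/(s\gamma)$ and $\gamma\log(es)$ equal $\epsilon_f$, as required.

Now suppose that $s<s_\beta$. Then $\epsilon_f\gtrsim_\beta1$, and $I\geq\log s-\E D_+\geq-6$, so it suffices to show that $\Delta(f;0,B)\lesssim_\beta1$. By Lemma~\ref{Lem:Univariate}, $\|V(X)-H(X)\|_{\exp}\leq k_\beta$ for some $k_\beta\geq2$ depending only on $\beta$. Apply~\eqref{Eq:Power} with $K=B$ and $k=\min(p,k_\beta)$. Since $p\log\|X\|_B=T\leq V(X)+\log(1+\beta)$, we need only bound $\E e^{\{V(X)-H(X)\}/k}$. This is at most $2$ if $k=k_\beta$, and at most $4/e$ if $k=p$, by~\eqref{Eq:FMW}.

\medskip
(iii) Lemmas~\ref{Lem:Univariate} and~\ref{Lem:D}(ii) give $I\leq\log s+\frac12\log(2\pi e)-1+\log2<3\log(es)$. The claim now follows from (i) and (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Star}]
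We may again assume that $\KL(f,g)\leq3\log(es)$. The derivation of~\eqref{Eq:Close} used neither convexity of $K$ nor concavity of $\phi$. Let $\bar b$ be the convolution of $b$ with the density $\frac12(1+|u|)^{-2}$. Since $b(t-u)\geq b(t)/e$ for $u\in[0,1]$, we have $b(t)\leq2e(2+|z|)^2\,\bar b(t+z)$ for all $t,z\in\R$. By the non-negativity of Kullback--Leibler divergence and Jensen's inequality,
\[
-\E\log b(Y)\geq H(W)-\log(2e)-2\log\bigl(2+\E|W-Y|\bigr).
\]
The result follows from~\eqref{Eq:Decomp} and~\eqref{Eq:Close}.
\end{proof}

\section{Proofs from Section~\ref{Sec:Bounds}}

\begin{proof}[Proof of Theorem~\ref{Thm:Worst}]
(i) Translate so that $0$ is a mode. The conditional density $F$ of $e^T$ given $\Theta=\theta$ is decreasing, so $F=\int a^{-1}\mathbf{1}_{(0,a]}\,\pi(da)$ for some probability measure $\pi$ on $(0,\infty)$. By concavity of $z\mapsto z^{1-1/p}$,
\[
\E(e^{V(X)/p}\,|\,\Theta=\theta)=\int_0^\infty F^{1-1/p}\geq\int a^{1/p}\,\pi(da)=\frac{p+1}{p}\,\E(e^{T/p}\,|\,\Theta=\theta).
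\]
Together with~\eqref{Eq:FMW} for $u=1/p$, this gives
\begin{align*}
p\log\E e^{T/p}-H(X)&\leq-p\log\Bigl(1+\frac1p\Bigr)+\Bigl\{-p-p^2\log\Bigl(1-\frac1p\Bigr)\Bigr\}\\
&\leq\Bigl(-1+\frac1{2p}\Bigr)+\Bigl(\frac12+\frac2{3p}\Bigr).
\end{align*}
The set $B$ is convex, although $0$ may lie on its boundary. For $\eta>0$, let $K_\eta\in\mathcal{K}$ be the closure of $B+\eta B_p(0,1)$. Then $\|X\|_{K_\eta}\leq e^{T/p}$, and $\lambda_p(K_\eta)\to1$ as $\eta\to0$. Apply~\eqref{Eq:Power} with $K=K_\eta$ and $k=p$, and let $\eta\to0$. Stirling's bound $\log(e^pp!/p^p)\leq\frac12\log(2\pi p)+\frac1{12p}$ yields the result.

(ii) Let $m:=\lfloor2p/3\rfloor$. The level is a translate of $\Gamma_{p-m+1}$, so $s^2=p-m+1$ and $H(W)=\frac12\log(2\pi ep/3)+o(1)$. For a uniform density on a convex body, and for any centre, each $h_\theta$ is proportional to $e^t$ on an interval, and so has entropy at most one. Applying Lemma~\ref{Lem:R}(i) to the $m$ uniform coordinates, we find that $R(f,\mu)\leq1+\log(p/m)$ for every $\mu\in\R^p$. Hence
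\[
\inf_{\mu\in\R^p}I(f,\mu)\geq\frac12\log\frac{2\pi ep}{3}-1-\log\frac32-o(1)=L_p-\frac12\log\frac{27}4-o(1).
\]
The claim follows from Theorem~\ref{Thm:Main}(i).

(iii) By Jensen's inequality, $V(\mu_f)\leq\E V(X)$, so $\E\{V(\mu_f)-V(X)\}_+\leq s$. Lemma~\ref{Lem:D}(ii) then gives $R(f,\mu_f)\geq1-s/p$. By Theorem~\ref{Thm:Main}(ii),
\[
\Delta(f;\mu_f)\leq\frac12\log\frac{2\pi s^2}{e}+\frac sp+C\Bigl(\frac{\log(es)}{s}\Bigr)^{1/2}.
\]
The supremum of the right-hand side over $1\leq s^2\leq p+1$ is $L_p+o(1)$.

Now let the coordinates of $X$ be independent standard exponentials. Then $W\sim\Gamma_{p+1}$, so $H(W)=\frac12\log(2\pi ep)+o(1)$. Apply Lemma~\ref{Lem:R}(ii) with $\mu=\mu_f=(1,\ldots,1)^\top$ and $N(x)=-\min_jx_j$. Here $N(X-\mu)$ has the distribution of $1-\xi/p$, so
\[
R(f,\mu_f)\leq1-\E\log|1-\xi/p|=1+o(1).
\]
Theorem~\ref{Thm:Main}(iii) gives $\Delta(f;\mu_f)\geq L_p-o(1)$.
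\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Adaptive}]
Take $\mu=0$, and assume that $J(f,0)<\infty$. As $V$ is locally Lipschitz, each $h_\theta$ is locally absolutely continuous. For almost every $x=e^{t/p}\rho(\theta)\theta$, we have $(\log h_\theta)'(t)=1-x^\top\nabla V(x)/p$. The Fisher information $\mathcal{I}_\theta:=\int(h_\theta')^2/h_\theta$ therefore satisfies $\E\mathcal{I}_\Theta=J(f,0)/p^2$. The inequality of \citet{Stam} states that $H(h_\theta)\geq\frac12\log(2\pi e/\mathcal{I}_\theta)$. By Jensen's inequality,
\[
R\geq\frac12\log\frac{2\pi ep^2}{J(f,0)}.
\]
Since $H(W)\leq\frac12\log(2\pi es^2)$, the result follows from Theorem~\ref{Thm:Main}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Kappa}]
Place the mode at $0$. Write $Q:=\nabla^2V(X)$, $\sigma^2:=\Var\,V(X)=s^2-1$ and
\[
a_1:=\frac1p\E(X^\top QX),\qquad a_2:=\frac1p\E\bigl\{\nabla V(X)^\top Q^{-1}\nabla V(X)\bigr\}.
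\]
By~\eqref{Eq:IBP}, $J:=J(f,0)=p(1+a_1)$. The dimensional Brascamp--Lieb inequality of \citet{BGG}, in the form recorded by \citet[Remark~2.6]{FMW}, states that $\sigma^{-2}\geq p^{-1}+(pa_2)^{-1}$.

We have $\nabla V(X)=\bar QX$, where $\bar Q:=\int_0^1\nabla^2V(uX)\,du$. Put $Z:=\bar Q^{1/2}X$ and $M:=\bar Q^{-1/2}Q\bar Q^{-1/2}$. The eigenvalues of $M$ lie in $[1/\kappa,\kappa]$, and $\E\|Z\|^2=p$ by~\eqref{Eq:IBP}. Since $pa_1=\E(Z^\top MZ)$ and $pa_2=\E(Z^\top M^{-1}Z)$, we obtain $a_1\leq\kappa$ and $a_1+a_2\leq\kappa+\kappa^{-1}$. With $\tau:=\kappa^{1/2}+\kappa^{-1/2}$ and $c:=1+a_2$, it follows that
\[
\frac{\sigma^2J}{p^2}\leq\frac{(1+a_1)a_2}{1+a_2}\leq(\tau^2-c)\Bigl(1-\frac1c\Bigr)=\tau^2+1-c-\frac{\tau^2}{c}\leq(\tau-1)^2.
\]
Finally, \eqref{Eq:IBP} and the Cauchy--Schwarz inequality give $\sigma^2\geq p^2/J\geq p/(2\kappa)$. Hence $\log(s^2/\sigma^2)+\epsilon_f\lesssim(\kappa/p)^{1/5}$, and Theorem~\ref{Thm:Adaptive} completes the proof.
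\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Product}]
In this proof, $X_1,\ldots,X_p$ are the coordinates of $X\sim f:=f_1^{\otimes p}$, and we may assume that $\E X_1=0$. Put $\sigma_1^2:=\Var\,v(X_1)>0$ and $J_1(m):=\Var\{(X_1-m)v'(X_1)\}$. The quadratic function $J_1$ attains its minimum $J_*$ at some $m_*$. By~\eqref{Eq:IBP} in one dimension, $J_*\geq\sigma_1^{-2}$, and the asserted limit is $\frac12\log(\sigma_1^2J_*)$. Note that $s^2=p\sigma_1^2+1$, so $\epsilon_f\to0$.

The point $\mu=(m_*,\ldots,m_*)^\top$ is $\beta$-central with $\beta=v(m_*)-\min v$, and $J(f,\mu)=pJ_*$. The upper bound therefore follows from Theorem~\ref{Thm:Adaptive}.

For the lower bound, the central limit theorem shows that $(W-\E W)/s$ converges to $N(0,1)$ in $L_1$-Wasserstein distance. Lemma~\ref{Lem:Stability}, with $Z$ normal, $Y=W$ and $b=w$, gives $H(W)\geq\frac12\log(2\pi ep\sigma_1^2)-o(1)$. By Theorem~\ref{Thm:Main}(i), it remains to prove that for every sequence of centres $\mu\equiv\mu^{(p)}\in\R^p$,
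\begin{equation}
\label{Eq:Target}
\limsup_{p\to\infty}\Bigl\{R(f,\mu)-\frac12\log p\Bigr\}\leq\frac12\log\frac{2\pi e}{J_*}.
\end{equation}
By passing to subsequences, we need only consider two cases.

\emph{Case 1: $\|\mu\|^2/p\to\infty$.} The variable $Z:=(\mu-X)^\top\mu/\|\mu\|$ is log-concave, with mean $\|\mu\|$ and variance $\Var\,X_1$. By Lemma~\ref{Lem:Univariate}, $H(Z)=O(1)$, and the density of $Z/\|\mu\|$ is bounded on $[-1/2,1/2]$, uniformly in $p$. Hence $\E\log|Z|\geq\log\|\mu\|-O(1)$. Lemma~\ref{Lem:R}(ii) gives $R(f,\mu)\leq\log(p/\|\mu\|)+O(1)$, so the left-hand side of~\eqref{Eq:Target} is $-\infty$.

\emph{Case 2: $\|\mu\|^2=O(p)$.} Only $O(p^{3/4})$ coordinates have $|\mu_j|>p^{1/8}$. By Lemma~\ref{Lem:R}(i), we may discard them at a cost of $o(1)$ in~\eqref{Eq:Target}. After relabelling the dimension, we may thus assume that $\max_j|\mu_j|=O(p^{1/8})$. Let $Y_j:=X_j-\mu_j$ and $J:=\sum_jJ_1(\mu_j)$, so that $pJ_*\leq J=O(p)$. By~\eqref{Eq:D}, $e^D=p\int_0^\infty e^{\ell(z)}\,dz$, where
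\[
\ell(z):=(p-1)\log z-\sum_{j=1}^p\{v(\mu_j+zY_j)-v(X_j)\}
\]
is concave and $\ell(1)=0$. We set $\ell(z):=-\infty$ for $z\leq0$.

The variable $\ell'(1)+1=\sum_j\{1-Y_jv'(X_j)\}$ has mean zero and variance $J$, and the third absolute moments of its summands add up to $O(p^{9/8})$. By Lyapunov's theorem, $\zeta_p:=J^{-1/2}\ell'(1)$ converges in distribution to $\zeta\sim N(0,1)$. Next, $1-\ell''(1)=p+\sum_jY_j^2v''(X_j)$ has mean $J$, by~\eqref{Eq:IBP}, and variance $O(p^{5/4})$. Fix $u\in\R$. If $|z-1|\leq|u|J^{-1/2}$, then $|(z-1)Y_j|\leq O(p^{-3/8})(1+|X_j|)$. Also $Y_j^2\leq(1+\mu_j^2)(1+X_j^2)$. Since $v''$ is continuous with polynomial growth, dominated convergence gives $\E|\ell''(z)-\ell''(1)|=o(p)$, uniformly over such $z$. By Taylor's theorem,
\[
\ell(1+uJ^{-1/2})=u\zeta_p-\frac{u^2}{2}+o_P(1).
\]

By Skorokhod's representation theorem, we may suppose that, almost surely, the left-hand side converges to $u\zeta-u^2/2$ for all rational $u$. Concavity then gives convergence for all real $u$, as well as an eventual upper bound of the form $c-|u|$, with $c$ random. By dominated convergence,
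\[
D-\log\frac{p}{J^{1/2}}=\log\int_{\R}e^{\ell(1+uJ^{-1/2})}\,du\stackrel{d}{\to}\frac12\log(2\pi)+\frac{\zeta^2}{2}.
\]
Both $s$ and $p/J^{1/2}$ are of order $p^{1/2}$, so Lemma~\ref{Lem:D}(i) shows that the positive parts of these variables are uniformly integrable. Applying Fatou's lemma to the negative parts, we obtain $\limsup\{R(f,\mu)-\log(p/J^{1/2})\}\leq\frac12\log(2\pi e)$. As $J\geq pJ_*$, this proves~\eqref{Eq:Target}.
\end{proof}

\section{Proofs from Section~\ref{Sec:Estimation}}

\begin{proof}[Proof of Proposition~\ref{Prop:Average}]
The first claim follows from Theorem~\ref{Thm:Adaptive}. For the second, write $f=f_1^{\otimes p}$ with $f_1=e^{-v}$, and let
\[
q(x):=xv'(x)=2x^2+4x^4,\qquad K_0:=\Bigl\{x\in\R^p:\sum_{j=1}^pq(x_j)\leq p\Bigr\}\in\mathcal{K}.
\]
Fix $\theta$, and let $y\in\partial K_0$ have direction $\theta$. The conditional density of $Z:=\log\|X\|_{K_0}$ given $\Theta=\theta$ has logarithmic derivative $p-\sum_jq(e^zy_j)$. This is at most $p(1-e^z)$ for $z>0$, and at least $p(1-e^z)$ for $z<0$. Now $p(1-e^z)$ is the logarithmic derivative of the density of $Z':=\log(\Gamma_p/p)$. Hence, conditionally on either sign, $|Z|$ is stochastically smaller than $|Z'|$ conditioned on the same sign. Each sign of $Z'$ has probability bounded away from zero, so, uniformly in $\theta$,
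\[
\E\bigl(|Z|+|e^Z-1|\bigm|\Theta=\theta\bigr)\lesssim\E\bigl(|Z'|+|e^{Z'}-1|\bigr)\lesssim p^{-1/2}.
\]
It follows that $(1-Cp^{-1/2})K_0\subseteq K^{\mathrm{av}}\subseteq(1+Cp^{-1/2})K_0$ for large $p$. By~\eqref{Eq:Crude},
\[
\Delta(f;0,K^{\mathrm{av}})\geq\log\lambda_p(K_0)-pH(f_1)-Cp^{1/2}.
\]
Choose $a>0$ such that the density $f_2\propto e^{-aq}$ satisfies $\int qf_2=1$. Then $-\log f_2=H(f_2)+a(q-1)$. By the central limit theorem, the subset of $K_0$ on which $\sum_jq(x_j)\geq p-p^{1/2}$ has $f_2^{\otimes p}$-probability bounded away from zero. On this subset, $f_2^{\otimes p}\leq\exp\{-pH(f_2)+ap^{1/2}\}$. Thus $\log\lambda_p(K_0)\geq pH(f_2)-Cp^{1/2}$. Finally, $\int qf_1=1$ by~\eqref{Eq:IBP}, so $H(f_2)-H(f_1)=\KL(f_1,f_2)$. This is positive because $f_1\neq f_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Convex}]
Every $K(y)$ belongs to $\mathcal{K}$, and $\mathcal{A}_n(K(y))\leq\Psi(y)$. Conversely, if $K\in\mathcal{K}$ and $y_i=\log\|\theta_i\|_K$, then $K(y)\subseteq K$, so $\Psi(y)\leq\mathcal{A}_n(K)$. This proves the claim about minimisers.

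For convexity, fix $y^0\in\R^n$. Triangulate the boundary of $K(y^0)$ using its vertices, and let $\mathcal{S}$ be the family of index sets of the resulting $(p-1)$-simplices. The cones over these simplices have disjoint interiors. Therefore, for every $y\in\R^n$,
\[
\log\lambda_p\bigl(K(y)\bigr)\geq\log\sum_{S\in\mathcal{S}}\frac{|\det(\theta_i:i\in S)|}{p!}\exp\Bigl(-\sum_{i\in S}y_i\Bigr),
\]
with equality at $y=y^0$. The right-hand side is convex in $y$, so $\Psi$ is a supremum of convex functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Consistency}]
The measure $\nu$ has a positive, bounded density. Choose $\eta>0$ such that $\nu(\{\theta:|u^\top\theta|\leq\eta\})\leq1/(4p)$ for all unit vectors $u$. Slabs form a Vapnik--Chervonenkis class, so the following statements hold on an event of probability one, on which we work.
\begin{enumerate}
\item[(a)] For all large $n$ and all unit vectors $u$, at most $n/(2p)$ of the $\theta_i$ satisfy $|u^\top\theta_i|\leq\eta$.
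\item[(b)] For all large $n$, the hypothesis of Proposition~\ref{Prop:Convex} holds.
\item[(c)] The empirical distribution of the $\theta_i$ converges weakly to $\nu$, and that of the $X_i$ converges in Wasserstein distance to the distribution of $X$.
\end{enumerate}

Let $K\in\mathcal{K}$ have volume one and diameter $d$. By John's theorem, its width in some direction $u$ is at most $C_pd^{-1/(p-1)}$. Hence $\|\theta\|_K\geq\max\{d^{-1},|u^\top\theta|d^{1/(p-1)}/C_p\}$ for unit vectors $\theta$. By (a), for large $n$ and $d$,
\[
\frac1p\mathcal{A}_n(K)\geq\Bigl\{\Bigl(1-\frac1{2p}\Bigr)\frac1{p-1}-\frac1{2p}\Bigr\}\log d-C_{p,\eta}=\frac{\log d}{2(p-1)}-C_{p,\eta}.
\]
Since $\mathcal{A}_n(B)$ converges, the bodies of volume one with $\mathcal{A}_n(K)\leq\mathcal{A}_n(B)$ have bounded diameter, uniformly over large $n$. For fixed large $n$, their vectors $(\log\|\theta_i\|_K)_{i\leq n}$ have coordinates bounded below and sum bounded above, and so form a bounded set. By the first paragraph of the previous proof, $\Psi$ has a bounded minimising sequence. As $\Psi$ is continuous, $\hat K_n$ exists.

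By Blaschke's selection theorem, every subsequence of $(\hat K_n)$ has a further subsequence converging to a compact, convex set $K$ of volume one that contains $0$. For $\delta>0$, we eventually have $\hat K_n\subseteq K_\delta:=K+\delta B_p(0,1)$ along this subsequence. By (c),
\[
p\,\E\log\|\Theta\|_{K_\delta}\leq\limsup\mathcal{A}_n(\hat K_n)\leq\lim\mathcal{A}_n(B)=p\,\E\log\|\Theta\|_B.
\]
Letting $\delta\searrow0$ and using monotone convergence, we find that $\KL(\nu_B,\nu_K)\leq0$. The radial functions of $K$ and $B$ thus agree almost everywhere, so $K=B$. Hence $\hat K_n\to B$, and $c_n(x):=\|x\|_{\hat K_n}/\|x\|_B\to1$ uniformly over $x\neq0$.

Let $g_n$ be the maximum likelihood estimator over $\mathcal{F}_p^{B,0}$ based on the points $c_n(X_i)X_i$. Since $B$ and $\hat K_n$ have the same volume, $g_n$ and $\hat f_n$ have the same generator, so $\hat f_n(x)=g_n(c_n(x)x)$. The empirical distribution of these points converges in Wasserstein distance to the distribution of $X$. By \citet[Proposition~6]{XS}, this implies that $g_n\to f^*$ uniformly on compact subsets of the interior of the support of $f^*$. Therefore $\hat f_n\to f^*$ almost everywhere on that support, and $\int|\hat f_n-f^*|=2\int(f^*-\hat f_n)_+\to0$.

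Finally, $\KL(f,f^*)=\Delta(f;0,B)$, so the last claim follows from Theorem~\ref{Thm:Main}(ii) and~(iii).
\end{proof}

\section{Auxiliary lemmas}

The first lemma collects standard facts about univariate log-concave densities.

\begin{lemma}
\label{Lem:Univariate}
Let $b$ be an upper semi-continuous, log-concave density on $\R$, with standard deviation $\sigma$ and maximum $M=b(t_0)$. Then $12^{-1/2}\leq M\sigma\leq1$,
\[
\log\sigma\leq H(b)\leq\tfrac12\log(2\pi e\sigma^2)\quad\text{and}\quad b(t)\leq Me^{1-M|t-t_0|}\ \text{ for all }t\in\R.
\]
\end{lemma}

\begin{proof}
The lower bound on $M\sigma$ and the upper bound on $H(b)$ hold for all densities. The bound $M\sigma\leq1$ is in \citet[Lemma~5.5]{LV}, and it gives $H(b)\geq-\log M\geq\log\sigma$. If $b(t)=Me^{-\delta}$, then integrating between $t_0$ and $t$ gives $1\geq M|t-t_0|\int_0^1e^{-\delta u}\,du\geq M|t-t_0|/(1+\delta)$, which is the last claim.
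\end{proof}

The next lemma shows that $T$ differs from $V(X)$ by an amount of order $\log s$, although each fluctuates on the scale $s$. This is the property of Ball's body on which our results rest.

\begin{lemma}
\label{Lem:D}
In the notation of Section~\ref{Sec:ProofsBasic}, the following statements hold.
\begin{enumerate}
\item[(i)] For $d\geq0$, we have $\mathbb{P}(D>d)\leq4(se^{-d})^{2/3}$. In particular, $\E D_+\leq\log s+6$.
\item[(ii)] If $f(0)>0$, then there is a random variable $U$, uniform on $(0,1)$, such that
\[
D\geq-\log U-\log\Bigl(1+\frac{\{V(0)-V(X)\}_+}{p}\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $a:=s^{2/3}e^{d/3}\geq1$, and recall that $\E V(X)=H(X)$. On the event $\{D>d\}\cap\{|V(X)-H(X)|\leq a\}$, we have $T\leq H(X)+a-d$ and $h_\Theta(T)\leq\min(e^{-d},e^{T-H(X)+a})$. Conditionally on $\Theta$, this event therefore has probability at most
\[
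\int_{-\infty}^{H(X)+a-d}\min\bigl(e^{-d},e^{t-H(X)+a}\bigr)\,dt=(1+2a)e^{-d}.
\]
By Chebyshev's inequality, $\mathbb{P}(D>d)\leq s^2/a^2+3ae^{-d}=4(se^{-d})^{2/3}$. Integrating over $d\geq\log s$ gives the bound on $\E D_+$.

(ii) Let $U:=\int_{-\infty}^Th_\Theta(t)\,dt$ and $\delta:=\{V(0)-V(X)\}_+$. By convexity, $V(e^{-u/p}X)\leq V(X)+u\delta/p$ for $u\geq0$. Hence
\[
U=e^T\int_0^\infty e^{-u}f(e^{-u/p}X)\,du\geq\frac{e^{-D}}{1+\delta/p}.\qedhere
\]
\end{proof}

The following lemma uses the Lipschitz majorisation technique of \citet{DSS}, as made quantitative by \citet{BS}. We include the short univariate argument.

\begin{lemma}
\label{Lem:Stability}
Let $Z$ have a log-concave density on $\R$ with standard deviation $\sigma$, and suppose that $\E|Y-Z|\leq\eta\sigma$ for some $\eta\in(0,1/8]$. Then every log-concave density $b$ on $\R$ satisfies
\[
-\E\log b(Y)\geq H(Z)-23\eta^{1/2}.
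\]
\end{lemma}

\begin{proof}
We may assume that $\sigma=1$ and that $b=e^{-\psi}$ is upper semi-continuous, with maximum $M$ at $t_0$. The density of $Z$ is at most one, so $\E|Z-t_0|\geq1/4$ and $\E|Y-t_0|\geq1/8$. If $M\geq64$, then Lemma~\ref{Lem:Univariate} gives $\E\psi(Y)\geq M/8-\log M-1>2>H(Z)$.

Suppose instead that $M<64$. For $L>0$, let $\psi_L(t):=\inf_u\{\psi(u)+L|t-u|\}$. This is an $L$-Lipschitz minorant of $\psi$. It agrees with $\psi$ on an interval containing $t_0$, and is affine with slope $\pm L$ outside that interval. Thus $\int e^{-\psi_L}\leq1+2M/L$. By the non-negativity of Kullback--Leibler divergence,
\[
\E\psi(Y)\geq\E\psi_L(Z)-L\eta\geq H(Z)-\frac{128}{L}-L\eta.
\]
It remains to take $L=(128/\eta)^{1/2}$.
\end{proof}

\begin{lemma}
\label{Lem:R}
Let $X\sim f\in\mathcal{F}_p$ and $\mu\in\R^p$.
\begin{enumerate}
\item[(i)] If $f_S$ is the marginal density of a set $S$ of $m$ coordinates, then $R(f,\mu)\leq R(f_S,\mu_S)+\log(p/m)$.
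\item[(ii)] Let $N:\R^p\to\R$ be measurable and positively homogeneous of degree one. If $Z:=N(X-\mu)$ has a density, and $H(Z)$ and $\E\log|Z|$ are finite, then $R(f,\mu)\leq\log p+H(Z)-\E\log|Z|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $p\log\|X_S-\mu_S\|$ and $p\log|Z|$ differ from $p\log\|X-\mu\|$ by a function of $\Theta_\mu$. Each therefore has conditional entropy $R(f,\mu)$ given $\Theta_\mu$, and conditioning on less cannot decrease this entropy. For (i), condition only on the direction of $X_S-\mu_S$. For (ii), drop the conditioning, and note that $H(\log|Z|)=H(|Z|)-\E\log|Z|$ and $H(|Z|)\leq H(Z)$.
\end{proof}

\end{document}
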